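# Tight Worst-Case Limits of Reactive Content Caching with Scores Updated Only on Request

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many caches score a file only when it is requested and evict the file with the lowest stored score. We determine how far such a scheme can be improved by better scores. Files have equal size and enter the cache only on request, and ties are broken in a fixed order. The request distribution is known, but may be time-varying and correlated across files. In the worst case, the best such cache with $M$ slots obtains a fraction $(1+o(1))(1-M^{-1/k})$ of the expected hits of the best online cache with $k$ slots, as $M\to\infty$ and uniformly in $k$. At equal capacity this fraction is $(1+o(1))\ln M/M$. Guaranteeing a fixed fraction $1-\epsilon$ takes $\epsilon^{-(1+o(1))k}$ slots as $k\to\infty$. The impossibility result uses nested tournaments among files, and a randomized scoring rule that simulates the reference cache matches it. The extremal workloads are very long and have very small hit rates. We therefore also show that, at equal capacity and for optimal hit rates of order $1/L$ with $2\le L\le\sqrt M$, the worst-case hit rate of the best such cache is of order $1/L^2$.**

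***Index Terms*—Content caching, reactive caching, time-varying popularity, priority queues, lower bounds**

## I. INTRODUCTION

Edge servers increasingly rely on popularity forecasts to decide which files to keep. An inexpensive way to use a forecast is to compute it when a file is requested, store it in a priority queue, and evict the file with the smallest stored value. The reactive caching scheme of Liu, Derakhshani and Lambotharan [1, Algorithm 3] works in this way, with forecasts obtained by clustering context vectors. We call such schemes *request-scored*. Least recently used (LRU) caching is another example, as is least frequently used caching with ties broken by age.

It is natural to attribute the losses of such a scheme to its forecasts. Indeed, [1, Theorem 1] states that the cache hit rate (CHR) of the reactive scheme converges to the optimal CHR as the learning error vanishes. However, there is a second source of loss. Evidence about a cached file may arrive after its last request, when its score can no longer be changed. A file known to be useless can then be removed only by first removing everything ranked below it. This paper measures that loss when the scores are chosen optimally and nothing remains to be learned about the request distribution.

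### A. Related Works

The analysis in [1] uses a CHR bound from [2]. The algorithm of [2] periodically re-estimates all cached files, whereas the reactive scheme of [1] has no such step. Blankstein, Sen and Freedman [3] identified the need to maintain a fixed order as a limitation of cache designs, and proposed priorities that are continually reordered. The same restriction defines the push-in first-out queues of packet scheduling [4], whose ability to simulate schedulers exactly is studied in [5].

If the time of each file's next request is known, the restriction is harmless, because Belady's rule [6] needs only that time as a score. This motivates caching with per-request predictions [7], [8]. Classical guarantees against the offline optimum [9], [10] and the online optimum [11] concern the number of misses. They say little about hits when most requests miss.

Two recent works on language model caches are closest to ours. Ghosh, Tyagi and Mittal [12] show that a cache with unchanging scores holds the same items as selection by those scores in hindsight. Lemma 2 below is a variant of that observation. Vemula and Gajula [13] give an illustrative model in which usefulness is revealed only after arrival, so that committing at arrival does worse than waiting with an additional buffer. Our workloads also delay the evidence. To our knowledge, no earlier work determines the worst-case loss of the best scoring rule as a function of the cache sizes.

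### B. Contributions

All results concern equal-size files, admission on request only, and fixed tie-breaking. The contributions are as follows.

- We prove that the worst-case ratio between the CHR of the best request-scored cache with $M$ slots and that of the best online cache with $k$ slots is $(1+o(1))(1-M^{-1/k})$ as $M\to\infty$, uniformly in $k$ (Theorem 1). The impossibility result holds for every estimator, including those designed for the true request distribution.
- We give a matching randomized scoring rule. It simulates an arbitrary online reference policy, and its guarantee holds on every request sequence.
- We extend both results to caches with $q=M^{o(1)}$ queues, in which a file changes its queue or relative position only on its own request. The ratio becomes $(1+o(1))\min\{1,q(1-M^{-1/k})\}$.
- At equal capacity, we show that workloads of polynomial length already force a ratio $O(M^{-1+1/S})$ for any fixed integer $S\ge1$. We also show that the CHR can be squared, up to constant factors (Theorem 2). For large $M$, one workload has optimal CHR about $1/5$, while no request-scored cache exceeds about $1/10$.

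The last gap persists as the number of requests grows over a fixed, sufficiently large library. Hence no estimator makes the reactive scheme of [1] converge to the optimal online CHR on general time-varying workloads. Our hard workloads are correlated across files, and we make no impossibility claim for stationary or independent requests.

Section II describes the model. Section III presents the scoring rule, and Section IV constructs the hard workloads. Section V derives the bounds, and Section VI concludes.

## II. SYSTEM MODEL

### A. Requests and Online Policies

The server receives requests $\mathrm{req}_n=\langle f_n,\nu_n\rangle$ for $n=1,\dots,N$, where $f_n$ is a file and $\nu_n$ is a context. A *workload* is a probability distribution on such sequences, with a finite library and finitely many contexts. No stationarity or independence is assumed.

An *online policy* with $k$ slots starts with $\mathcal S_0=\emptyset$. After request $n$, it chooses a cache

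$$\mathcal S_n\subseteq \mathcal S_{n-1}\cup\{f_n\},\qquad |\mathcal S_n|\le k. \tag{1}$$

The choice may depend on the workload, the first $n$ requests, and a private random seed. These are the actions of [1], except that files may be discarded early, which never helps. Request $n$ is a *hit* if $f_n\in\mathcal S_{n-1}$. The CHR is the expected number of hits divided by $N$.

### B. Request-Scored and Multi-Queue Policies

A *request-scored policy* with $M$ slots gives $f_n$ a real score $s_n$, which replaces any earlier score of that file. All other scores stay unchanged. The policy keeps the $M$ highest-scored files of $\mathcal S_{n-1}\cup\{f_n\}$, or all of them if there are fewer. The score may depend arbitrarily on the information available to an online policy. Ties are resolved by an order fixed at request time, such as age.

A *$q$-queue policy* stores at most $M$ files in total in $q$ ordered lists. On a request, it removes the requested file from its list if the file is cached. It then either leaves that file out or inserts it at any position of any list. Finally, it may delete any number of files from the bottom ends of the lists.

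Every request-scored policy is a 1-queue policy, and the adaptive replacement cache [14] is a 2-queue policy. Policies that reorder unrequested files, such as those of [2] and [3], are outside these classes.

### C. Performance Metric

For a given workload, let $H_k^*$ be the best CHR of an online policy with $k$ slots. Let $H_M^{\rm sc}$ be the best CHR of a request-scored policy with $M$ slots. We study

$$\rho(k,M)=\inf \frac{H_M^{\rm sc}}{H_k^*}, \tag{2}$$

where the infimum is over workloads with $H_k^*>0$. Define $\rho_q(k,M)$ in the same way for $q$-queue policies, so that $\rho\le\rho_1$. Two requests for a single file show that $\rho_q\le1$.

## III. SCORING BY RANDOM SELECTION

### A. Caching Algorithm

Fix an online reference policy $A$ with $k$ slots. The server simulates $A$ using file names only. Request $n$ is *open at time $t\ge n$* if $A$ holds $f_n$ after each of the requests $n,\dots,t$, and none of the requests $n+1,\dots,t$ is for $f_n$. At most $k$ requests are open at any time.

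The server would like to protect every open request. Placing a new file below all protected files is safe for them, but the new file also inherits every useless file above them. Algorithm 1 limits this accumulation by protecting only a random subset of the requests. Random admission itself is a familiar device for LRU caches [15].

> **Algorithm 1** Scoring by random selection
>
> **Require:** reference policy $A$, probability $p\in(0,1)$
>
> **for** $n=1$ **to** $N$ **do**
>
> 1. Pass $\mathrm{req}_n$ to $A$ and update the open requests.
> 2. If request $n$ is open, *select* it independently with probability $p$.
> 3. If $n$ is not selected, set $s_n=-n$.
> 4. If $n$ is selected and no earlier selected request is open, set $s_n=n$.
> 5. If $n$ is selected and some earlier selected request is open, let $u$ be the latest one. Call $u$ the *parent* of $n$ and set $s_n=s_u-2^{-n}$.
> 6. Keep the $M$ highest-scored files.

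All scores are distinct, and selected requests have positive scores. The *ancestors* of a selected request are its parent, the parent of its parent, and so on.

### B. Hit Guarantee

**Lemma 1.** *If request $n$ is selected and is open at time $t$, then the requests among $1,\dots,t$ with score above $s_n$ are exactly the ancestors of $n$.*

*Proof:* We use induction on $t$. Suppose first that $t=n$. If $n$ has no parent, its score exceeds all earlier scores. Otherwise its parent $u$ was open at time $n-1$. All earlier scores are multiples of $2^{-(n-1)}$, so those above $s_n=s_u-2^{-n}$ are exactly those at least $s_u$. By induction, they belong to $u$ and its ancestors.

For $t>n$, it suffices to show that $s_t<s_n$. This is clear if $t$ is not selected. Otherwise $t$ has a parent $u$ with $n\le u<t$, because $n$ is selected and open. Such a $u$ is not an ancestor of $n$, so induction gives $s_t<s_u\le s_n$. ∎

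Define

$$\sigma(p,k,M)=p\Big[1-\big(1-(1-p)^{k-1}\big)^M\Big]. \tag{3}$$

**Proposition 1.** *On every request sequence, the expected number of hits of Algorithm 1 is at least $\sigma(p,k,M)$ times that of $A$. If $q\le M$ and $qp\le1$, a $q$-queue policy achieves the factor $q\,\sigma(p,k,\lfloor M/q\rfloor)$.*

*Proof:* Condition on the seed of $A$, which fixes the open requests at all times. Suppose $A$ hits at time $t$, and let $n$ be the previous request for $f_t$. Then $n$ is open at times $n,\dots,t-1$. If $n$ is selected and has fewer than $M$ ancestors, Lemma 1 shows that its file is not evicted during this period. Algorithm 1 then also hits at time $t$.

Given that $n$ is selected, reveal its ancestors one at a time. At the current request $u$, at most $k-1$ earlier requests are open at time $u$. Inspect their selection coins from latest to earliest, stopping at the first success. Every coin inspected before reaching $u$ belongs to a request numbered at least $u$, so these coins are fresh.

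The chain therefore ends at each step with conditional probability at least $(1-p)^{k-1}$. It produces $M$ ancestors with probability at most $(1-(1-p)^{k-1})^M$. Summing over the hits of $A$ proves the first claim.

For the second claim, give each list $\lfloor M/q\rfloor$ slots. Assign each new open request to each list with probability $p$, these $q$ events being mutually exclusive, and leave unassigned files out. Each list scores its own requests as in Algorithm 1. The argument above applies to each list, and the $q$ success events are disjoint. ∎

## IV. TOURNAMENT WORKLOADS

### A. From Queues to Ranks

Consider a stretch of consecutive requests for distinct files. A *scoring rule* gives these files distinct real scores as they arrive. It may use the requests and contexts seen so far, and any side information independent of the random choices that generate the stretch. The *rank* of a file within a set is one plus the number of higher-scored files in that set.

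**Lemma 2.** *Fix a $q$-queue policy, its seed, its history before the stretch, and one of its lists. There is a scoring rule such that, after each request, the files of the stretch in that list are the highest-scored files of the stretch so far. In particular, each of them has rank at most $M$.*

*Proof:* We maintain this property, with scores agreeing with the list order. A file inserted in the list receives a score that matches its position among the listed files of the stretch and exceeds the scores of all unlisted ones. Any other requested file receives a new lowest score.

A deletion from the bottom removes either the lowest-scored listed file of the stretch or a file that has not been scored. The removal of a file on its own request also concerns an unscored file, since the requests are distinct. Both operations preserve the property. ∎

### B. Nested Tournaments

A *tournament* is a random sequence of requests for distinct files, together with one designated file called its *winner*. A level-1 tournament consists of one request, whose file wins. Given a level-$j$ tournament, a number $\delta\in(0,1)$ and an integer $T\ge1$, a level-$(j+1)$ tournament proceeds as follows.

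1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and keep it hidden.
2. In round $0$, run the level-$j$ tournament. Its winner becomes the *incumbent*.
3. In each round $t=1,\dots,\tau$, run an independent copy of the level-$j$ tournament on new files. Its winner is the *challenger*. Then toss an independent coin, and with probability $\delta$ make the challenger the incumbent.
4. The incumbent after round $\tau$ is the winner.

Each coin outcome, and whether the tournament stops after a given round, is announced in the context of the next request.

The *tournament workload* runs a level-$k$ tournament and then requests its winner once more. It is padded to a fixed length $N$ with requests for new files. Thus at most one hit is possible.

**Lemma 3.** *On a level-$k$ tournament workload, an online policy with $k$ slots obtains this hit with probability one.*

*Proof:* During a level-$j$ tournament, at most $j$ of the files already requested can still win, given the announcements. This is clear for $j=1$. At level $j+1$, the candidates are the incumbent and the at most $j$ candidates of the running level-$j$ tournament. A file that ceases to be a candidate never becomes one again, so keeping exactly the candidates satisfies (1). ∎

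This reference policy also keeps the highest-scored files, if the score is the current probability of being requested again. Its only advantage is that its scores are refreshed.

## V. PERFORMANCE ANALYSIS

### A. Rank of the Winner

Only boundedly many challengers can be placed above an incumbent before its rank becomes poor. When $\delta$ is small, almost all challengers of a well-ranked incumbent must therefore go below it, and their ranks then add. We measure the effect with the functions

$$g_j(r)=\max\{0,\,1-(1-c)^j r\},\qquad c\in(0,1). \tag{4}$$

For $r\ge0$, each $g_j$ is nonincreasing and takes values in $[0,1]$. Since $1-x-y\le(1-x)(1-y)$ for $x,y\ge0$, it also satisfies

$$g_j(r+r')\le g_j(r)\,g_j(r'). \tag{5}$$

**Lemma 4.** *For every $c,\eta\in(0,1)$ and $j\ge1$, there is a level-$j$ tournament in which, for every scoring rule, the rank $R$ of the winner among all files of the tournament satisfies*

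$$\mathbb E[g_j(R)]\le c+\eta. \tag{6}$$

*Proof:* For $j=1$ we have $R=1$ and $g_1(1)=c$. For the induction step, take a level-$j$ tournament with bound $c+\eta/2$. Write $g=g_j$, and build level $j+1$ with

$$B=(1-c)^{-(j+1)},\qquad \delta=\frac{\eta}{6B},\qquad T=\lceil\delta^{-2}\rceil. \tag{7}$$

Both $g$ and $g_{j+1}$ vanish on $[B,\infty)$.

Fix a scoring rule. Consider the process that runs all rounds $0,\dots,T$ and always announces that it continues, extending the rule arbitrarily to round $T$. The actual tournament is this process cut at the independent time $\tau$. Define:

- $R_t$, the rank of the incumbent after round $t$ among the files of rounds $0,\dots,t$;
- $Q_t$, the rank of the challenger of round $t$ among those same files;
- $X_t$, the rank of that challenger among the files of round $t$ alone.

The winner has rank $R_\tau$. Put

$$G=\mathbb E[g(R_\tau)]=\frac1T\sum_{t=0}^{T-1}\mathbb E[g(R_t)],\qquad P=\Pr(R_\tau<B).$$

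Note that $G\le P$. The proof has four steps.

*First, we compare incumbents with challengers.* The coin of round $t$ is independent of all scores assigned through that round. If it succeeds then $R_t=Q_t$, and otherwise $R_t\ge R_{t-1}$. Hence

$$\mathbb E[g(R_t)]\le(1-\delta)\,\mathbb E[g(R_{t-1})]+\delta\,\mathbb E[g(Q_t)].$$

Summing over $t=1,\dots,T$ and using $0\le g\le1$ gives

$$G\le\frac1T\sum_{t=1}^T\mathbb E[g(Q_t)]+\frac1{\delta T}. \tag{8}$$

*Second, we count challengers placed above a well-ranked incumbent.* Let $E_t$ be the event that $R_{t-1}<B$ and the challenger of round $t$ is scored above the incumbent who began that round. If that incumbent survives such a round, its rank increases by at least one. Each incumbent therefore accounts for at most $B$ of these events. The expected number of incumbents is at most $1+\delta T$, so

$$\frac1T\sum_{t=1}^T\Pr(E_t)\le B\delta+\frac BT. \tag{9}$$

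*Third, we bound the challenger's rank.* Let $w(r)=g(r)$ for $r<B$, and $w(r)=1$ otherwise. We claim that

$$g(Q_t)\le w(R_{t-1})\,g(X_t)+\mathbf 1_{E_t}. \tag{10}$$

This is immediate on $E_t$. If $R_{t-1}\ge B$, it follows from $Q_t\ge X_t$. In the remaining case the challenger is below the incumbent, and hence below $R_{t-1}$ files of earlier rounds. Then $Q_t\ge R_{t-1}+X_t$, and (5) gives (10).

Condition on the side information and everything through the coin of round $t-1$. This fixes $R_{t-1}$, and the scores in round $t$ form a scoring rule for a fresh level-$j$ tournament. By induction, the conditional mean of $g(X_t)$ is at most $c+\eta/2$. Also $\mathbb E[w(R_\tau)]=1-P+G$. Combining (8)–(10) gives

$$G\le\Big(c+\frac\eta2\Big)(1-P+G)+B\delta+\frac BT+\frac1{\delta T}.$$

Each of the last three terms is at most $B\delta=\eta/6$, and $1-P+G\le1$. Rearranging,

$$cP+(1-c)G\le c+\eta. \tag{11}$$

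*Fourth, we pass to the next level.* For $r<B$,

$$g_{j+1}(r)=c+(1-c)\big(1-(1-c)^jr\big)\le c+(1-c)g(r).$$

Thus $g_{j+1}(r)\le c\,\mathbf 1\{r<B\}+(1-c)g(r)$ for every $r$. Taking expectations at $r=R_\tau$ and applying (11) completes the induction. ∎

**Proposition 2.** *If $c\in(0,1)$ and $M(1-c)^k<1$, then*

$$\rho_q(k,M)\le\frac{qc}{1-M(1-c)^k}. \tag{12}$$

*Proof:* Use the level-$k$ tournament workload given by Lemma 4. By Lemma 3, $H_k^*=1/N$. A $q$-queue policy hits only if the winner is in one of its lists when the tournament ends. For each list, Lemma 2 supplies a scoring rule under which this implies $R\le M$. By Markov's inequality,

$$\Pr(R\le M)\le\frac{\mathbb E[g_k(R)]}{g_k(M)}\le\frac{c+\eta}{1-M(1-c)^k}.$$

Sum over the lists and let $\eta\to0$. ∎

### B. Optimal Ratio

**Theorem 1.** *As $M\to\infty$, uniformly in $k\ge1$,*

$$\rho(k,M)=\Big(1+O\Big(\frac{\ln\ln M}{\ln M}\Big)\Big)\big(1-M^{-1/k}\big). \tag{13}$$

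*If also $\ln q=o(\ln M)$, then*

$$\rho_q(k,M)=(1+o(1))\min\big\{1,\;q(1-M^{-1/k})\big\}. \tag{14}$$

*In particular, $\rho(M,M)=(1+o(1))\ln M/M$. For fixed $\epsilon\in(0,1)$, the least $M$ with $\rho(k,M)\ge1-\epsilon$ is $\epsilon^{-(1+o(1))k}$ as $k\to\infty$.*

*Proof:* Let $M\ge3$, $a=\ln M$ and $\psi(x)=1-e^{-x/k}$, so that $\psi(a)=1-M^{-1/k}$. Since $\psi$ is concave and $\psi(0)=0$, we have $\psi(\theta a)\ge\theta\psi(a)$ for $0\le\theta\le1$, with the reverse inequality for $\theta\ge1$.

Apply Proposition 1 to an optimal online policy, with $p=\psi(a-\ln a)$. Then $(1-p)^{k-1}\ge a/M$, so the bracket in (3) is at least $1-1/M$. Apply Proposition 2 with $c=\psi(a+\ln a)$, for which $M(1-c)^k=1/a$. Together these give

$$\Big(1-\frac1M\Big)\Big(1-\frac{\ln a}a\Big)\le\frac{\rho(k,M)}{\psi(a)}\le\frac{1+(\ln a)/a}{1-1/a},$$

which proves (13).

The same $c$, together with $\rho_q\le1$, gives the upper bound in (14). For the lower bound, put $m=\lfloor M/q\rfloor$ and $p=\min\{1/q,\psi(\ln m-\ln\ln m)\}$. The bracket in $\sigma(p,k,m)$ is at least $1-1/m$. Since $\ln m=(1-o(1))a$, Proposition 1 and concavity give (14).

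For the last statement, take $(1-c)^k=1/(2M)$ in (12) to get $\rho(k,M)\le2\ln(2M)/k$. Hence $\rho(k,M)\ge1-\epsilon$ forces $M\to\infty$ with $k$, and (13) then forces $M^{-1/k}\le\epsilon+o(1)$. Conversely, by (13), $M=\lceil\epsilon^{-\beta k}\rceil$ suffices for every fixed $\beta>1$ and all large $k$. ∎

The bounds are also informative at moderate sizes. For $k=M=1000$, the choices $p=0.0058$ and $c=0.0092$ place $\rho$ between $0.0055$ and $0.0102$.

### C. Shorter Workloads and Larger Hit Rates

The tournaments of Lemma 4 are extremely long and allow only one hit. Polynomial length already gives nearly the same exponent at equal capacity.

**Proposition 3.** *For all integers $k,S\ge1$, there is a workload of length $\lceil k/S\rceil^S+1$ on which an online policy with $k$ slots always obtains one hit, while every 1-queue policy with $M$ slots obtains at most $S^2M^{1/S}/k$ hits in expectation.*

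The proof is in the Appendix. We next describe the loss when hits are frequent.

**Theorem 2.** *On every workload, $H_M^{\rm sc}\ge(H_M^*)^2/4$. Conversely, let $M$ be even and let $L$ be an integer with $2\le L\le\sqrt M$. There is a workload with*

$$\frac{1-(2M)^{-1/2}}{L+1}\le H_M^*\le\frac1{L+1} \tag{15}$$

*on which every 1-queue policy with $M$ slots has CHR at most*

$$\frac{2+4L/\sqrt M}{L(L+1)}. \tag{16}$$

*Proof:* Let $h=H_M^*$. Select each request independently with probability $p=h/2$. Give request $n$ the score $n$ if it is selected, and $-n$ otherwise.

Fix a request sequence and a run of an optimal online policy. For each of its hits $t$, let $n(t)$ be the previous request for the same file. At most $M$ requests are open at a time, so $\sum_t(t-n(t))\le MN$.

Our policy hits at $t$ whenever $n(t)$ is selected and fewer than $M$ requests strictly between $n(t)$ and $t$ are selected. By Markov's inequality, this has probability at least $p\,[1-p\,(t-n(t))/M]$. Summing and averaging gives a CHR of at least $ph-p^2=h^2/4$.

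For the converse, let $b=M/2$ and request $L$ batches of $b$ new files. After each batch, every file in it is declared *hot* independently with probability $1/L$. These declarations are announced in the next context. Let $Z$ be the total number of hot files. The last $b$ requests are for the first $\min\{Z,b\}$ hot files, followed by new files if needed. Thus $N=(L+1)b$, and at most $b$ hits are possible.

An online policy can keep the current batch and the first $b$ announced hot files. Since $Z$ has mean $b$ and variance at most $b$, its expected number of hits is

$$\mathbb E[\min\{Z,b\}]=b-\tfrac12\,\mathbb E|Z-b|\ge b-\tfrac12\sqrt b.$$

This proves (15).

Now apply Lemma 2 to the $L$ batches. At their end, a 1-queue policy holds the $J_i$ highest-scored files of batch $i$, for random integers $J_i$ with $\sum_iJ_i\le M$. Let $Y_i(J)$ count the hot files among the $J$ highest-scored files of batch $i$. The policy obtains at most $\sum_iY_i(J_i)$ hits.

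The order within a batch is fixed before its declarations are drawn. Hence $Y_i(J)$, as $J$ varies, is a random walk with independent Bernoulli$(1/L)$ increments. Put $\theta=L/\sqrt M\le1$. Since $e^\theta-1\le\theta+\theta^2$, the process

$$\exp\big(\theta\,[\,Y_i(J)-(1+\theta)J/L\,]\big),\qquad J=0,\dots,b,$$

is a nonnegative supermartingale starting at one. By Ville's maximal inequality, $\max_J[Y_i(J)-(1+\theta)J/L]$ exceeds $x>0$ with probability at most $e^{-\theta x}$. Its mean is therefore at most $1/\theta$, and

$$\mathbb E\sum_{i=1}^L Y_i(J_i)\le\frac{(1+\theta)M}{L}+\frac L\theta=\frac ML+2\sqrt M.$$

Dividing by $N$ gives (16). ∎

For $L=4$ and $M\to\infty$, (15) tends to $1/5$ and (16) tends to $1/10$.

### D. Long Horizons with a Fixed Library

These gaps do not disappear as more requests are observed. Take any of the hard workloads above, with length $\ell$, and repeat it independently. In each repetition, draw the file names uniformly without replacement from a fixed library of $F>\ell$ files. The reference policy retains its CHR.

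Lemma 2 allows any history before a repetition. The names and the earlier repetitions act only as side information, so the bounds on repeated requests within a repetition remain valid. The first request for a file within a repetition is uniform over at least $F-\ell$ names, and so hits with probability at most $M/(F-\ell)$. Every CHR upper bound above for $q$-queue or 1-queue policies therefore holds for any number of repetitions, up to an additive $M/(F-\ell)$.

## VI. CONCLUSION

We determined the asymptotic worst-case cost of updating scores only on request, over general request distributions. The best request-scored cache with $M$ slots recovers a fraction $(1+o(1))(1-M^{-1/k})$ of the hits of the best online cache with $k$ slots. A constant fraction thus requires exponentially many slots, and a constant number of queues changes the ratio by only a constant factor. A substantial loss remains at constant hit rates. On general time-varying workloads, closing the gap at equal capacity requires a change to the eviction mechanism, such as rescoring files between their requests. The corresponding limits when different files are requested independently are not settled here.

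## APPENDIX

*Proof of Proposition 3:* Let $m=\lceil k/S\rceil$. A contest of depth $0$ is one request, whose file wins. A contest of depth $s$ runs $m$ independent contests of depth $s-1$ on new files. It then chooses one of their winners uniformly, and announces the choice in the next context.

The workload is a contest of depth $S$ followed by a request for its winner, so its length is $m^S+1$. At any time, at most $S(m-1)+1\le k$ requested files can still win. Keeping these files secures the hit.

We claim that, for every scoring rule, every $s\ge1$ and every real $x>0$, the rank $R$ of the winner of a depth-$s$ contest satisfies

$$\Pr(R\le x)\le\frac{s\,x^{1/s}}m. \tag{17}$$

For $s=1$, at most $x$ of the $m$ files have rank at most $x$, and the winner is uniform and independent of the scores.

For $s\ge2$, put $y=x^{(s-1)/s}$ and consider the $m$ subcontest winners. By induction, the expected number with rank at most $y$ in their own subcontest is at most $(s-1)x^{1/s}$. Any other subcontest winner with overall rank at most $x$ forces more than $y$ files of its subcontest into the top $\lfloor x\rfloor$ positions. The subcontests are disjoint, so there are at most $x/y=x^{1/s}$ such winners. The final choice is uniform and independent of the scores, which proves (17).

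By Lemma 2, a 1-queue policy hits with probability at most $SM^{1/S}/m\le S^2M^{1/S}/k$. ∎
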